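# Worst-case error of the midpoint probability estimator

Claude

*Autonomous unpublished manuscript*

Let $(X_i,y_i)$, $i\le n$, be i.i.d. in $\mathbb R^{d_1\times d_2}\times\{0,1\}$, and let $p(X)=\mathbb P(y=1\mid X)$. Fix $1\le r\le\min(d_1,d_2)$, put $V=r(d_1+d_2)$, and let $\mathcal A$ be the class of sets $\{X:\langle B,X\rangle>0\}$ with $\operatorname{rank}B\le r$. For $\pi\in(0,1)$, let $\hat A_\pi\in\mathcal A$ minimize the weighted 0–1 loss, that is, maximize
$$S_\pi(A)=\sum_{i\le n}(y_i-\pi)\mathbb 1_A(X_i).$$
Let $\hat A_0$ be the whole space and $\hat A_1=\emptyset$. The midpoint estimator of Wang, Shen and Liu [2] is
$$\hat p(X)=\tfrac12\max\{j/m:X\in\hat A_{j/m}\}+\tfrac12\min\{j/m:X\notin\hat A_{j/m}\}.$$

The bound in Theorem 0.1 of Lee [1], stated for margin losses, grows linearly in the number of levels $m$. We determine how much of this growth is real for the 0–1 loss. Suppose that $n\ge V\ge3$, that the level sets of $p$ belong to $\mathcal A$, and that ties are broken consistently across levels. We prove that the worst-case $L_1$ error is
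$$\mathcal R=\frac1m+\min\left\{m\Big(\frac Vn\Big)^{2/3},\ \Big(\frac{V^4}n\Big)^{1/3},\ \Big(\frac{V^3}n\Big)^{1/4},\ 1\right\}$$
up to powers of $\log n$.

Throughout, $c,C$ are absolute constants, $P$ and $P_n$ are the population and empirical measures, and selections are measurable.

**Proposition 1** ([3]; Thm 5.1 in [4]). *(a) The class $\mathcal A$ cuts at most $\exp(CV\log n)$ subsets from any $2n$ points.*

*(b) Suppose a class of events cuts at most $e^H$ subsets from any $2n$ points, where $H\ge\log n$. With probability at least $1-n^{-3}$, all its members satisfy $|P_nE-PE|\le C(\sqrt{PE\cdot H/n}+H/n)$.*

Put $\epsilon=V\log n/n$, $\delta=\epsilon^{1/3}$ and $v=\pi(1-\pi)$. Let $d\nu=d\pi/v$ on $[\frac1{2n},1-\frac1{2n}]$, a measure of mass $O(\log n)$. Let $\Omega$ be the event that (b) holds for all sets $\{y=b,\ p(X)<t,\ X\in E\}$, where $E$ is a Boolean combination of two members of $\mathcal A$.

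In Lemmas 1–3 we assume $\epsilon\le1$. We also assume that for each $\pi$ some $A_\pi^*\in\mathcal A$ lies between $\{p>\pi\}$ and $\{p\ge\pi\}$, up to null sets.

**Lemma 1.** *Define*
$$\bar d=\min\{1,\ \delta+\delta^2v^{-1/2}+P(|p-\pi|\le\delta\sqrt v)\},\qquad \bar e=\sqrt{\epsilon v\bar d}+\epsilon .$$
*On $\Omega$, for all $\pi$, the set $\Delta=\hat A_\pi\triangle A_\pi^*$ satisfies $P\Delta\le C\bar d$ and $P(|p-\pi|\mathbb 1_\Delta)\le C\bar e$. Moreover,*
$$\int\bar d\,d\pi\le C\delta,\qquad \int\bar e\sqrt{\epsilon\bar d}\,d\nu\le C\epsilon\delta\log n,\qquad \int\bar e^{3/2}d\nu\le C\epsilon\log n,\tag{1}$$
$$\sum_{0<j<m}\bar e(j/m)\le C(m\delta^2+\delta).\tag{2}$$

*Proof.* Let $e=P(|p-\pi|\mathbb 1_\Delta)$. Since $\mathbb E[(y-\pi)^2\mid X]\le v+|p-\pi|$, optimality gives $e\le C\sqrt{\epsilon(vP\Delta+e)}+C\epsilon$ on $\Omega$. Hence $e\le C(\sqrt{\epsilon vP\Delta}+\epsilon)$. Also
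$$P\Delta\le P(|p-\pi|\le\delta\sqrt v)+e/(\delta\sqrt v).$$
Solving these two inequalities proves the first claim.

If $|p-\pi|\le\delta\sqrt v$, then $|\arcsin\sqrt p-\arcsin\sqrt\pi|\le C\delta$. Fubini's theorem therefore gives $\int\bar d\,d\pi\le C\delta$ and $\int\sqrt v\,\bar d\,d\nu\le C\delta\log n$. These imply (1), using Hölder's inequality for its last part. For (2), sum the bound $\bar e\le C\{\delta^2+\delta P(|p-\pi|\le\delta)\}$. □

Let $N_b(A)$ count the observations in $A$ with label $b$, and let $n_0$ count all observations with label 0. Define the *slack* of $A\in\mathcal A$ as $\{S_\pi(\hat A_\pi)-S_\pi(A)\}/\pi$. Let $\sigma_\pi(X)$ be the least slack of a set that omits $X$, or $\infty$ if there is none. Put
$$\Lambda=\max\{|N_0(A)-N_0(\hat A_\pi)|:A\text{ has slack}\le\tfrac12\},\qquad \Pi=P\big[(\pi-p)_+\mathbb 1\{0<\sigma_\pi<\tfrac12\}\big].$$
Since $\sigma_\pi(X)>0$ implies $X\in\hat A_\pi$, we have $\Pi\le C\bar e$ on $\Omega$.

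**Lemma 2.** *For every sample and every $L\ge2$, $\nu\{\Lambda>L\}\le8n_0/L^2$.*

*Proof.* With $x=\log\frac{1-\pi}\pi$, we have $d\nu=|dx|$ and $S_\pi/\pi=e^xN_1-N_0$. Thus $N(x)=N_0(\hat A_\pi)$ is nondecreasing.

Let $A$ have slack at most $1/2$ at $x$. Comparing it with the maximizer at $x+s$, at both levels, gives
$$\{N_0(A)-N(x+s)\}(1-e^{-s})\le\tfrac12 .$$
Using both signs of $s$, we get $\Lambda\le N(x+s)-N(x-s)+1/s$ for $0<s\le1$. The difference $N(x+s)-N(x-s)$ has integral at most $2sn_0$. Take $s=2/L$ and apply Markov's inequality. □

We will use the weight $\omega_\pi(X,y)=\mathbb 1\{y=0\}(\pi-p)_+/(1-p)$, with $0/0=0$. It lies in $[0,1]$ and has conditional mean $(\pi-p)_+$.

**Lemma 3.** *There is an absolute constant $C_0$ such that, whenever $P(\pi-p)_+\ge C_0\delta$,*
$$\mathbb E\Pi\le C\sqrt{\epsilon\bar e},\qquad \mathbb E[\Lambda\mathbb 1\{\Lambda\le n_0/2\}]\le Cn\sqrt{\epsilon\bar d}.$$

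*Proof.* Let $\omega$ be $\omega_\pi$ or $\mathbb 1\{y=0\}$, so that $P\omega\ge C_0\delta$. Replace a uniformly chosen observation $Z=(X,y)$ by a fresh one $Z'=(X',y')$. Let $\Gamma\ge0$ be the slack of the old set $\hat A_\pi$ in the new sample.

By exchangeability, the change in $\max S_\pi$, multiplied by $\omega(Z)\omega(Z')$, has mean zero. Hence, with $g=\mathbb 1_{\hat A_\pi}-\mathbb 1_{A^*_\pi}$,
$$\begin{aligned}\mathbb E[\omega(Z)\omega(Z')\Gamma]&=\mathbb E[\omega(Z)\omega(Z')\{g(X')-g(X)\}]\\&=\mathbb E\big[(P_n-P)\omega\cdot P(\omega g)-P\omega\cdot(P_n-P)(\omega g)\big]\\&\le CP\omega\,\big(\mathbb E\sqrt{\epsilon P(\omega|g|)}+\epsilon\big).\end{aligned}\tag{3}$$
The last step applies $\Omega$ to the sets $\{\omega>u\}$ and integrates over $u$.

If both labels are 0 and $A$ has slack at most $1/2$, then $\Gamma\ge f(X)-f(X')-\frac12$, where $f=\mathbb 1_A-\mathbb 1_{\hat A_\pi}$.

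First take $\omega=\omega_\pi$. Then $\Gamma\ge1/2$ whenever both labels are 0, $X\notin\hat A_\pi$ and $0<\sigma_\pi(X')<1/2$. On $\Omega$ we have $P(\omega|g|)=P(\omega\mathbb 1_{\hat A_\pi})\le C\bar e\le C\delta$. For large $C_0$ this gives $P_n(\omega\mathbb 1_{\hat A_\pi^c})\ge P\omega/4$. The left side of (3) is thus at least $P\omega\,\mathbb E[\Pi\mathbb 1_\Omega]/8$, which proves the first bound.

Next take $\omega=\mathbb 1\{y=0\}$, and let $A$ attain $\Lambda\le n_0/2$. Among observations with label 0, one of the following holds:

- at least $\Lambda$ have $f=1$, and at least $n_0/4$ have $f\le0$;
- at least $\Lambda$ have $f=-1$, and at least $n_0/4$ have $f\ge0$.

In either case, on $\Omega$, the event $\{y=y'=0,\ f(X)>f(X')\}$ has conditional probability at least $cP\omega\,(\Lambda/n-C\epsilon)$. Now (3) and Lemma 1 prove the second bound. □

**Theorem 0.1.** *Let $n\ge V\ge3$ and $m\ge2$. Assume that*

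- *A.1 For every $\pi\in(0,1)$, some member of $\mathcal A$ lies between $\{p>\pi\}$ and $\{p\ge\pi\}$, up to null sets.*
- *A.2 Given the sample, levels with the same set of maximizers use the same $\hat A_\pi$.*

*Then $\mathbb E\|\hat p-p\|_1\le C(\log n)^3\,\mathcal R$.*

*Proof.* Since $\mathcal R\ge(V/n)^{1/3}$, we may assume $\epsilon\le1$. Taking maxima over grid levels in $(0,1)$, put
$$D_+=\max_\pi(\pi-p)_+\mathbb 1_{\hat A_\pi},\qquad D_-=\max_\pi(p-\pi)_+\mathbb 1_{\hat A_\pi^c}.$$
Then $|\hat p-p|\le1/m+D_++D_-$. Replacing maxima by sums and using (2) gives the bound $C(1/m+m\delta^2)$.

It remains to prove the two bounds that do not involve $m$. We treat $D_+$. Exchanging the labels and complementing the sets handles $D_-$.

Put $\pi_1=1-\frac1{2n}$, and choose $\pi_0<\pi_1$ with $P(\pi_0-p)_+=C_0\delta$. If this is impossible, then $PD_+\le C\delta$ already.

*Step 1: reduction to the sample.* The function $\pi\mapsto\max S_\pi$ is convex and piecewise linear. A breakpoint where the slope changes by $a$ is a fraction with denominator $a$, and the slope changes sum to at most $n$. So there are $O(n^{2/3})$ breakpoints, all below $\pi_1$. By A.2, only $O(n^{2/3})$ sets $\hat A_\pi$ occur.

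Let $F=\sup_{\pi_0\le\pi\le\pi_1}\omega_\pi\mathbb 1_{\hat A_\pi}$. Each set $\{F>u\}$ is a union of $O(n^{2/3})$ sets of the form $\{y=0,\ p<t,\ X\in A\}$. Proposition 1 gives
$$\mathbb EPD_+\le C\delta+\mathbb EPF\le C\delta+C\epsilon n^{2/3}+2\,\mathbb EP_nF.\tag{4}$$

*Step 2: leaving out one observation.* Fix $i$, and compute $\sigma_\pi,\Lambda,\Pi$ from the other $n-1$ observations. Lemmas 1–3 hold for this sample with different constants. Put $\chi_\pi=\min\{1,2\sigma_\pi(X_i)\}$.

If $y_i=0$ and $X_i$ lies in a maximizer for the full sample, then $\sigma_\pi(X_i)\ge1$. Hence $F(X_i,y_i)\le\sup_{\pi_0\le\pi\le\pi_1}\omega_\pi(X_i,y_i)\chi_\pi$.

The function $\chi_\pi$ is continuous. Where $0<\sigma_\pi(X_i)<1/2$, the slack $\sigma_\pi(X_i)$ is piecewise of the form $e^xb-a$ with $|a|\le\Lambda$. Its derivative in $x$ is then at most $\Lambda+1/2$ in absolute value.

We bound the supremum by the initial value plus the total variation. The initial value has mean at most $C_0\delta$. The variation due to $\omega_\pi$ has mean at most $C\int\bar d\,d\pi$. Therefore
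$$\mathbb EP_nF\le C\delta+T,\qquad T=\mathbb E\int_{\pi_0}^{\pi_1}(2\Lambda+1)\,\Pi\,d\nu.\tag{5}$$

*Step 3: two bounds for $T$.* The event $\Omega^c$ contributes $O(1/n)$. Lemma 2 gives $\int(2\Lambda+1)^2d\nu\le Cn\log n$. Lemma 3 and $\Pi\le C\bar e$ give $\mathbb E[\Pi^2\mathbb 1_\Omega]\le C\epsilon^{1/2}\bar e^{3/2}$. By Cauchy–Schwarz and (1),
$$T\le Cn^{1/2}\epsilon^{3/4}\log n.\tag{6}$$
On $\Omega$ we have $n_0\ge4$, so Lemma 2 also gives $\int\Lambda\mathbb 1\{\Lambda>n_0/2\}d\nu\le32$. Using $\Pi\le C\bar e\le C\sqrt\epsilon$ and the second part of Lemma 3,
$$T\le C\sqrt\epsilon+Cn\int\bar e\sqrt{\epsilon\bar d}\,d\nu\le Cn\epsilon^{4/3}\log n.\tag{7}$$

If $\epsilon n^{2/3}\le1$, the remaining terms in (4) and (5) are dominated by each of (6) and (7). Otherwise both bounds exceed 1. Substituting $\epsilon=V\log n/n$ completes the proof. □

**Remark 1.** Assumption A.2 cannot be dropped. Let $p\equiv0$, and let $X\in\mathbb R^3$ be uniform on a circle whose plane misses the origin. Every open arc between consecutive observations is a maximizer at every level. When $m\ge4n$, the levels above $1/2$ can use all these arcs, and then $\hat p\ge1/4$ almost everywhere.

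We turn to the lower bound. In the design below, a classifier can fit the label noise well only by also selecting some *decoys*, which are points with $p=0$. The selected decoys change often as $\pi$ varies, and $\hat p$ is wrong on all of them. Frequent changes require different decoy sets to have almost equal costs. Part (c) of the next lemma provides this.

Put $\ell=\log n$, $D=r\max(d_1,d_2)\in[V/2,V]$, and
$$L=(n/D)^{2/3},\quad N=\lfloor\min(D/3,L^{3/4})\rfloor,\quad J=\lfloor\ell^{-5}\min(N,\ N^{1/2}L^{1/8},\ mL^{-1/2})\rfloor .$$
Direct substitution shows that
$$\mathcal R\le1/m+C\ell^5(J+1)L^{-1/2}.\tag{8}$$

For the construction assume $J\ge1$, so that $N\ge\ell^5$ and $L\ge\ell^{10}$. All $o(\cdot)$ terms are uniform as $n\to\infty$. Let $k=\lfloor N\ell^{-5}\rfloor\ge J$ and $M=\lceil k\ell^3\rceil$. Let $Q\in[4J,8J)$ be a power of two, and let $q=\lceil\log_2(kQ)\rceil$.

Draw $g_1,\dots,g_J$ and $\gamma_{b0},\gamma_{b1}$ ($b\le k$) uniformly from $\{0,\dots,Q-1\}^M$, and draw $\iota$ uniformly from $\{1,\dots,k\}$, all independently. We call these variables the *code*. For $w\in\mathbb R^J$ and $s\in\mathbb R^{\iota-1}$, define
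$$z(w,s)=\sum_aw_ag_a+\sum_{b<\iota}\{s_b\gamma_{b1}+(1-s_b)\gamma_{b0}\}+\sum_{b>\iota}\gamma_{b0}.$$
A *word of type $a$* is a vector $z(w,s)$ with $w$ the $a$th unit vector and $s$ binary.

**Lemma 4.** *Statements (a) and (b) hold with probability $1-o(1)$.*

*(a) Whenever $(w,s)$ is not an integer vector, at least $M/4$ coordinates of $z(w,s)$ are not integers.*

*(b) Any $u$ words of distinct types contain at least $uM/2$ distinct pairs $(l,z_l\bmod Q)$.*

*(c) Fix a function on $\{0,\dots,2^q-1\}^M$ with values in an interval of length $W$. Let $\phi_a$ be its minimum over the words of type $a$. Then $\mathbb E(\phi_a-\phi_{a'})_+\le W/k$.*

*Proof.* (a) Condition on $\iota$. Modulo 1, $z_l=\langle(w,s),U_l\rangle$, where the $U_l$ are i.i.d. integer vectors of dimension $k'\le2k$ with entries in $[-Q,Q]$. It suffices to show that any $3M/4$ of them generate $\mathbb Z^{k'}$.

The subgroup generated by any family of the $U_l$ is generated by $O(k\ell)$ of its members. Indeed, a maximal independent subfamily has covolume at most $(Q\sqrt{k'})^{k'}$ in its span. Each further generator that enlarges the subgroup at least halves the covolume, which stays at least 1.

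There are $e^{O(k\ell^2)}$ index sets of this size. Condition on the vectors in one of them, and suppose they generate a proper subgroup. That subgroup misses a unit vector. The corresponding entry of any other $U_l$ is conditionally uniform on $Q$ consecutive integers, so $U_l$ lies in the subgroup with probability at most $1/2$. By Hoeffding's inequality, (a) fails with probability at most $e^{O(k\ell^2)-cM}=o(1)$.

(b) Fix the types and the vectors $s$, in at most $(J2^k)^u$ ways. Modulo $Q$, the words are independent and uniform. Each entry repeats an earlier pair with conditional probability at most $1/4$. So half of the entries do so with probability at most $e^{-uM/8}$. Sum over the choices and over $u$.

(c) Let $\mu_i$ be the expected minimum of the function over the sums $\sum_{b\le i}\gamma_{bs_b}+\sum_{b>i}\gamma_{b0}$ with $s$ binary. Given $\iota=i$, we have $\mathbb E\phi_a=\mu_{i-1}$ and $\mathbb E\min(\phi_a,\phi_{a'})=\mu_i$ for $a\ne a'$. Averaging the difference over $i$ gives $(\mu_0-\mu_k)/k\le W/k$. □

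**Example 1.** For features supported on $r$ rows or $r$ columns, $\mathcal A$ induces all homogeneous halfspaces of $\mathbb R^D$. We describe an atom of the design by a linear form in the coefficient vector. The atom is *selected* when its form is positive. Its *size* is $n$ times its probability.

Put $j_0=\lfloor0.4N\rfloor$ and $j_a=j_0+a\lceil N/(J\ell)\rceil$. Let $\mathcal P$ be the polytope of vectors $(\theta,\theta',w,s,u)$, with $\theta,\theta'\in\mathbb R^N$ and all coordinates in $[0,1]$, such that
$$\sum_aw_a=1,\qquad\sum_i\theta_i\le\sum_aj_aw_a,\qquad\sum_i\theta_i'\le\sum_a(2j_0-j_a)w_a,$$
$$\sum_{h=0}^{q-1}2^hu_{lh}=z_l(w,s)\quad(l\le M).$$

The coefficients are $t,\tau,\alpha,\beta,\lambda$ and a vector $\xi$, whose coordinates we write as $\lambda\theta_i$, $\lambda u_{lh}$, and so on. For large $n$ there are at most $3N$ coefficients.

Let $C_1$ be a large constant, $R=\lfloor\sqrt L/(3C_1)\rfloor$ and $\epsilon_0=1/(10N)$. For each *window* $\rho=1,\dots,R$, put
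$$\pi_\rho=\tfrac13+C_1\rho/\sqrt L,\qquad G_\rho=6R^2(\rho t-\tau),\qquad H_\rho=\rho^2t-2\rho\alpha+\beta .$$
Call the coefficients *admissible* if $t>0$, $0\le\lambda\le t$, $\xi\in\lambda\mathcal P$, and $0\le H_\rho\le R^2t$ for all $\rho$. These are $O(N+R)$ homogeneous linear inequalities. We repeat one if necessary, so that their number does not depend on the code.

There are four kinds of atoms.

- *Guards*, of size $10N\sqrt L$. There is one for each inequality, and it is classified correctly exactly when that inequality holds. The guard for $t>0$ has $p=1$, and the others have $p=0$.
- *Blocks*, of size $L$, with $p=\pi_\rho$. Window $\rho$ has two groups of $N$ blocks, with respective forms
$$G_\rho-H_\rho+\lambda\theta_i-(1-\epsilon_0)t,\qquad G_\rho+H_\rho-\lambda\theta'_i+(1-\epsilon_0)t .$$
- *Bit atoms*, of size $\sqrt L$, with $p=0$ and forms $\lambda u_{lh}$ and $\lambda-\lambda u_{lh}$.
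- *Decoys* $(\rho,l,o)$ for $0\le o<Q$, of size $\sqrt L/2$, with $p=0$ and forms
$$\lambda-t/2-H_\rho-\sum_{h<\log_2Q}\lambda|u_{lh}-o_h| .$$
Here $o_h$ is the $h$th binary digit of $o$, and $|u_{lh}-o_h|$ stands for $u_{lh}$ or $1-u_{lh}$.

The total size is at most $NL^{3/2}$. Take $\lfloor D/(3N)\rfloor$ copies on disjoint coordinates, and put the remaining mass at $X=0$ with $p=0$. The maximization of $S_\pi$ separates over the copies.

Assumption A.1 holds: every set $\{p>\pi\}$ is obtained with $t=1$, $\alpha=\beta=\lambda=0$, $\xi=0$ and a half-integer $\tau$.

Call admissible coefficients *active at $\rho$* if they select a first-group block and omit a second-group block of window $\rho$. They *respect budget $j$* if they select at most $j$ first-group blocks and omit at most $2j_0-j$ second-group blocks there.

**Lemma 5.** *(a) Coefficients active at $\rho$ respect budget $j$, where $j$ is an integer nearest to $\sum_aj_aw_a$. They select all blocks of higher windows and none of lower windows. They select the decoy $(\rho,l,z_l\bmod Q)$ whenever $u_l=(u_{lh})_h$ is binary.*

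*(b) Fix a word $z$ of type $a$, and a block pattern in window $\rho$ that respects budget $j_a$. Some admissible coefficients realize this pattern and treat the other windows as in (a). Among bit atoms and decoys, they select only one bit atom per binary digit of $z$ and the $M$ decoys $(\rho,l,z_l\bmod Q)$.*

We call the coefficients in (b) *standard*.

*Proof.* (a) Scale so that $t=1$. The two inequalities defining activity give $\lambda-H_\rho>1-\epsilon_0$ and $|G_\rho|\le\epsilon_0$. This proves the claims about decoys and other windows.

Each selected first-group block has $\theta_i\ge1-2\epsilon_0$, and each omitted second-group block has $\theta_i'\ge1-2\epsilon_0$. So their numbers exceed the corresponding bounds in $\mathcal P$ by at most $2\epsilon_0N=0.2$. Rounding gives the budget.

(b) Take $t=\lambda=1$, $\tau=\alpha=\rho$ and $\beta=\rho^2$. Let $\theta,\theta'$ indicate the pattern, let $(w,s)$ represent $z$, and let $u$ be its binary expansion. □

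**Theorem 0.2.** *Let $n\ge V\ge3$ and $m\ge2$. For every rule for choosing maximizers, some finitely supported distribution satisfying A.1 has*
$$\mathbb E\|\hat p-p\|_1\ge c(\log n)^{-7}\,\mathcal R .$$

*Proof.* The choice $p\equiv0$ gives error at least $1/(2m)$.

Every estimator also has worst-case error at least $cL^{-1/2}$. To see this, use equally likely atoms with forms $\rho t_i-\tau_i$, for $i\le D/2$ and $\rho\le R'=\lceil\sqrt L\rceil$. Give each atom one of the values $\frac14+\frac\rho{2R'}$ and $\frac14+\frac{\rho-1/2}{2R'}$. Every choice satisfies A.1, and each atom has size $O(R'^2)$, so Assouad's lemma gives the bound.

By (8), it remains to prove the bound $cJ\ell^{-2}L^{-1/2}$ when $J\ge1$ and $n$ is large. Use Example 1, and fix one copy and one window $\rho$.

The counts and labels of the named atoms are independent of the code. With probability $1-o(1)$, every atom of size $b$ has count $b+O(\sqrt{b\ell})$. We condition on such counts.

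*Step 1: every maximizer is active.* Put $\kappa^2=L\pi_\rho(1-\pi_\rho)$ and $\eta=1/(J\ell^2)$. Then $\eta N\ge\ell^3$ and $\eta\sqrt L\ge\ell^3$.

At the level $\pi=\pi_\rho+\kappa x/L$ with $|x|\le1$, selecting a block of window $\rho$ adds $\kappa\{\zeta-x+o(\eta)\}$ to $S_\pi$. Here $\zeta$ is the block's centered label sum divided by $\kappa$. These variables are independent with bounded fourth moments. By the Berry–Esseen theorem, their distribution functions are within $o(\eta)$ of the standard normal one. Hence, with probability $1-o(1)$, both groups have two properties:

- the empirical distribution function and the empirical mean of $|\zeta|$ are within $o(1)$ of their normal values;
- each interval of length $\eta$ in $[-2,2]$ contains at most $\eta N$ of the $\zeta$'s.

Now consider a block $i$ windows away. Uniformly over $|x|\le1$, misclassifying it gains at most $\kappa(|\zeta|-cC_1i)_+$, which has mean $O(\kappa(C_1i)^{-3})$. For large $C_1$, all such gains total at most $0.1\kappa N$ with probability at least $0.9$. We work on these events and take $x=o(1)$.

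Measure scores in units of $\kappa$. As the reference, use the labeling that omits the first group, selects the second, and is correct elsewhere.

- Inadmissible coefficients score below zero, since a guard costs more than all blocks can gain.
- Admissible coefficients that are not active at $\rho$ gain in at most one group. Since $(2\pi)^{-1/2}<0.4$, they score at most $0.51N$.
- The best standard coefficients score at least $0.7N$. Indeed, the top 40% of $N$ standard normal scores sum to $(0.386\ldots+o(1))N$, while the bit atoms and decoys cost $O(Mq)=o(N)$.

So every maximizer is active at $\rho$.

*Step 2: each type is favored at some grid level.* For $j_0\le j\le j_J$, let $F_j$ be the best block score under budget $j$. Both limits of the budget are attained, because $j=(0.4+o(1))N$. Therefore
$$F_j-F_{j-1}=2(\bar\zeta_j-x)+o(\eta).$$
Here $\bar\zeta_j$ averages the $j$th largest $\zeta$ of the first group and the $(2j_0-j+1)$th smallest of the second. The two properties in Step 1 give $\bar\zeta_j=o(1)$ and $\bar\zeta_j-\bar\zeta_{j'}\ge(j'-j)/N-\eta$ for $j<j'$.

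The grid spacing in $x$ is $L/(\kappa m)=o(\eta)$. For each $a\le J$, choose a grid level with $|x-\bar\zeta_{j_a}|\le\eta$. Summing the increments at this level gives
$$F_{j_a}-F_j\ge(j-j_a)^2/N-6\eta|j-j_a| .$$
In particular,
$$F_j-F_{j_a}\le9\eta^2N=o(M),\qquad F_{j_a}-F_{j_{a'}}\ge\frac{N(a-a')^2}{2J^2\ell^2}.\tag{9}$$

*Step 3: every maximizer at this level uses a word.* Standard coefficients select $(q+\frac12)\sqrt L+O(\ell^{3/2}L^{1/4})$ observations from the bit atoms and decoys with index $l$. If $u_l$ is not binary, at least $(q+1)\sqrt L-O(\ell^{3/2}L^{1/4})$ are selected. Both error terms are $o(\sqrt L)$.

By Lemma 4(a), a nonintegral $(w,s)$ therefore loses at least $cM$ units of score. By (9), the blocks recover only $o(M)$. So $(w,s)$ is integral and $z(w,s)$ is a word. Comparison with Lemma 5(b) shows that $u$ is its binary expansion and that no other decoy is selected.

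*Step 4: most types occur.* Apply Lemma 4(c) to the number of observations in the bit atoms and decoys selected by standard coefficients. Here $W=O(M\ell^{3/2}L^{1/4})$, so
$$\mathbb E(\phi_a-\phi_{a'})_+\le C\ell^{9/2}L^{1/4}.$$
By (9), type $a'$ can tie or beat type $a$ at the level chosen for $a$ only if
$$\phi_a-\phi_{a'}\ge\frac{\kappa N(a-a')^2}{2J^2\ell^2}\ge c\ell^8L^{1/4}(a-a')^2 .$$
By Markov's inequality, this happens for some $a'\ne a$ with probability $o(1)$. Thus, with probability at least $0.8$ overall, the maximizers on the grid use words of at least $J/2$ types, and Lemma 4(b) holds.

On this event, at least $JM/4$ decoys of the window are selected at grid levels above $1/4$. Each has $p=0$ and $\hat p\ge1/8$. Summing over windows and copies gives
$$\mathbb E\|\hat p-p\|_1\ge c\,\frac DN\cdot R\cdot JM\cdot\frac{\sqrt L}n\ge\frac{cJ}{\ell^2\sqrt L}.$$
This is an average over the code, so some fixed code attains it. □

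**Remark 2.** The factor $m$ is necessary until one of the other three terms in $\mathcal R$ takes over. For any grid with $m\ge(n/V)^{2/3}$, the worst-case error under A.1 and A.2 is as follows, up to logarithms.

| Sample size | Error |
|---|---|
| $V\le n\le V^3$ | $1$ |
| $V^3\le n\le V^7$ | $(V^3/n)^{1/4}$ |
| $n\ge V^7$ | $(V^4/n)^{1/3}$ |

The choice $m\asymp(n/V)^{1/3}$ gives $(V/n)^{1/3}$. So an overly fine grid keeps the exponent $1/3$ in fixed dimension, but it can cost a factor of $V$.

**Remark 3.** The lower bound concerns the midpoint rule, from which [1] inherits its bound through [2]. Remark 7 of [1] describes the vote $m^{-1}\sum_{0<j<m}\mathbb 1_{\hat A_{j/m}}$ instead. For the vote, separate the levels within $\delta$ of $p(X)$ and apply (2) to the others. This gives error $C(1/m+\delta)$, in line with the reduction of Langford and Zadrozny [5].

Both theorems concern exact minimizers of the 0–1 loss, which [1] names as the ideal loss. They make no claim about the hinge loss, and their logarithmic factors do not match.

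**Remark 4.** The bounds in [1, 2] use a margin condition and diverge as $m\to\infty$. The later bound of Lee, Li, Zhang and Wang [6], for an averaging rule, also contains a term that grows with the number of levels. Zeng and Zhang [7] treat the fitted classifiers as monotone in the level. We know of no earlier lower bound for the effect of crossing on the midpoint rule.

The $n^{2/3}$ count in the proof of Theorem 0.1 is the argument used for binary isotonic regression in [8, 9]. Identity (3) is a replace-one analogue of the use of Stein's formula in [10]. Encoding discrete constraints as misclassification costs is familiar from hardness proofs [11]. Lemma 4(c) borrows the doubling step for covering codes [12], and its effect is a form of superconcentration [13].
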